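# Asymptotically Exact Bayesian Control of Nonlinear Systems: The Three-Policy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of Bayesian optimal control, up to $o(\sqrt T)$, for Markov decision problems whose transition law is an exponential family in an unknown parameter. These include linearly parameterized nonlinear systems with bounded features and Gaussian noise. For every prior with a bounded, compactly supported density, the regret of the Bayes-optimal controller is $(\mathbb E\,c(\theta_*)+o(1))\sqrt T$, where $c(\theta)$ is the value of an experiment design problem over stationary policies. The loss and the features need not be convex or smooth, and the optimal policy need not be unique or continuous in the parameter. The constant is attained by an algorithm that runs three stationary policies and solves one control problem online. Posterior sampling can miss it by an arbitrarily large factor.

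## 1 Introduction

This paper is about controlling a system that was drawn at random from a known family. The controller with the smallest expected loss over $T$ steps is given by dynamic programming over posterior distributions, which can almost never be carried out. One would like to know what this controller achieves, and how simple a controller can be while achieving the same.

Our point of departure is the work of Abbasi-Yadkori and Szepesvári (2014), who asked this for smoothly parameterized systems with continuous states and no resets. They proposed a lazy form of posterior sampling that changes its policy $O(\log T)$ times, and stated that its loss exceeds that of the Bayes-optimal policy by $\widetilde O(\sqrt T)$. Osband and Van Roy (2016) found a gap in the proof. Bounds of this order have since been proved for other algorithms in finite problems (Ouyang et al., 2017), episodic nonlinear systems (Kakade et al., 2020), episodic exponential family models (Chowdhury et al., 2021), and nonlinear systems with persistent excitation (Muehlebach et al., 2025).

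All these analyses compare the learner with a controller that knows the parameter. The Bayes-optimal controller can itself lose order $\sqrt T$ in that comparison, so they do not separate the unavoidable loss from the loss caused by the algorithm. Lower bounds of order $\sqrt T$ are known for linear bandits (Rusmevichientong and Tsitsiklis, 2010), pricing (Broder and Rusmevichientong, 2012) and linear quadratic control (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2025; Liu, 2026). Exact constants are classical in the logarithmic regimes (Lai, 1987; Graves and Lai, 1997). Wang and Janson (2021) find the exact asymptotics of one linear quadratic algorithm, and sharp constants are also studied in two recent preprints (Jia, 2026; arXiv:2612.11287). We know of no result that gives the optimal coefficient of $\sqrt T$ for a general class of controlled Markov processes.

Our main result is that this coefficient exists and is the prior mean of
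$$
c(\theta)=\inf_{\pi,H}\sqrt{2\,\Delta(\pi,\theta)\,\operatorname{tr}\!\big(H\,\mathcal I(\pi,\theta)^{-1}\big)}.
$$
Here $\Delta$ and $\mathcal I$ are the excess loss and the Fisher information per step of a stationary policy $\pi$, and $H$ is the curvature in $\theta$ of the excess loss of an optimal policy. An algorithm that changes its policy twice attains the coefficient. Its loss is therefore within $o(\sqrt T)$ of the Bayes-optimal loss.

The criterion $\operatorname{tr}(H\mathcal I^{-1})$ comes from optimal experiment design. Wagenmaker et al. (2023) use it for nonlinear systems when exploration is free and the optimal controller is smooth in the parameter. Wang et al. (2024) weigh such a criterion against the cost of exploration in an approximate model of regret.

Two things are needed to turn this criterion into an exact theorem. For the lower bound, we show that any adaptive controller has, in hindsight, the loss and the information of a single stationary policy. This is an approximate, pathwise version of the classical occupation measure argument (Derman, 1970). We then apply an inequality of van Trees type (Gill and Levit, 1995) to the final posterior, which makes the cost of exploration and the cost of the remaining uncertainty add up. For the upper bound, we replace smoothness assumptions by the fact that the second derivative of the optimal average loss is a measure. Jumps of the optimal policy contribute to its singular part, and we show that this part costs only $o(\sqrt T)$.

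## 2 Problem Setting

The state space $\mathcal X$ is a standard Borel space, the action space $\mathcal A$ is a compact metric space, and the loss is a known function $\ell(x,a)$. The initial state $x_1$ is fixed. The parameter $\theta_*\in\mathbb R^d$ is unknown.

**Assumption A1 (Exponential Family Dynamics).** Given state $x$, action $a$ and parameter $\theta$, the next state has density
$$
p(y\mid x,a,\theta)=\exp\{b(x,a,y)+\theta^\top\psi(x,a,y)-Z(x,a,\theta)\}
$$
with respect to a probability measure $\gamma$, where $Z$ normalizes. The functions $b,\psi,\ell$ are Borel, and continuous in $a$. There is a function $w\ge1$, with $\int e^{kw}d\gamma<\infty$ for every $k$, such that $|b(x,a,y)|\le w(y)$, $\|\psi(x,a,y)\|\le w(y)$ and $|\ell(x,a)|\le e^{w(x)}$.

The main example is
$$
x_{t+1}=g(x_t,a_t)+\Phi(x_t,a_t)\theta_*+\xi_{t+1},\qquad \xi_{t+1}\sim N(0,\mathrm{Id}), \tag{1}
$$
with bounded $g$ and $\Phi$ and a loss of polynomial growth. For it, take $\gamma=N(0,\mathrm{Id})$, $b=g^\top y$, $\psi=\Phi^\top y$, and $w$ a multiple of $1+\|y\|$. Finite-state systems with softmax transition probabilities are another example.

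A *stationary policy* is a Markov kernel $\pi(da\mid x)$, and $\Pi$ is the set of these. By Lemma 5 in Appendix A, each $\pi$ has a unique invariant state-action law $\mu_\theta^\pi$. Put $M(x,a,\theta)=\nabla^2_\theta Z(x,a,\theta)$ and
$$
J(\pi,\theta)=\int\ell\,d\mu^\pi_\theta,\quad J(\theta)=\min_\pi J(\pi,\theta),\quad
\Delta(\pi,\theta)=J(\pi,\theta)-J(\theta),\quad \mathcal I(\pi,\theta)=\int M\,d\mu^\pi_\theta .
$$
Let $\Pi^*(\theta)$ be the set of policies with $\Delta(\pi,\theta)=0$. The same lemma gives a solution $h_\theta$ of the average cost optimality equation. That is, the *gap*
$$
\delta_\theta(x,a)=\ell(x,a)+\int h_\theta(y)\,p(y\mid x,a,\theta)\,\gamma(dy)-h_\theta(x)-J(\theta)
$$
satisfies $\min_a\delta_\theta(x,a)=0$ for all $x$.

We call $\pi$ *informative* if $\mathcal I(\pi,\theta)$ is positive definite. This does not depend on $\theta$, because neither the kernel of $M$ nor the null sets of $\mu^\pi_\theta$ do.

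**Assumption A2 (No Redundant Parameters).** There is an informative policy $\pi_0$.

**Assumption A3 (Diffuse Prior).** The prior has a bounded density $p_0$ with bounded support.

Write $\mathcal F_t$ for the history $(x_1,a_1,\dots,x_t,a_t)$. A *controller* $\mathcal C$ is any sequence of kernels $\kappa_t(da\mid\mathcal F_{t-1},x_t)$. It may depend on the horizon and on the prior. Its regret, its Bayesian regret, and the optimal Bayesian regret are
$$
R_T(\mathcal C,\theta)=\mathbb E_\theta\sum_{t=1}^T\ell(x_t,a_t)-TJ(\theta),\qquad
R_T(\mathcal C)=\int R_T(\mathcal C,\theta)p_0(\theta)\,d\theta,\qquad R_T^*=\inf_{\mathcal C}R_T(\mathcal C).
$$
Thus $R_T(\mathcal C)-R_T^*$ is the excess loss over the Bayes-optimal controller.

We now define the constant. The functions $J(\pi,\cdot)$ have locally uniformly bounded Hessians, so on any ball $J(\cdot)$ is a concave function plus a quadratic. Alexandrov's theorem (Evans and Gariepy, 2015, Theorems 6.8 and 6.9) then gives two facts. First, $J$ has a second-order Taylor expansion at almost every $\theta$. We call these points *regular*. Second, its distributional Hessian is the measure
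$$
D^2J(d\theta)=\nabla^2J(\theta)\,d\theta-\Xi(d\theta),
$$
where $\nabla^2J$ is locally integrable and $\Xi$ is locally finite, positive semidefinite and singular.

At a regular point let $H(\pi,\theta)=\nabla^2J(\pi,\theta)-\nabla^2J(\theta)$. This matrix is positive semidefinite when $\pi\in\Pi^*(\theta)$. For $\Sigma\succeq0$ put
$$
\rho(\theta,\Sigma)=\tfrac12\min_{\pi\in\Pi^*(\theta)}\operatorname{tr}\big(H(\pi,\theta)\Sigma\big).
$$
One can read $\rho$ as the loss per step caused by a small estimation error of covariance $\Sigma$.

A *design* is a pair $e=(\pi,s)$ with $\pi$ informative and $s>0$. It stands for running $\pi$ for $s\sqrt T$ steps. Define
$$
\Sigma_e(\theta)=(s\,\mathcal I(\pi,\theta))^{-1},\qquad
C_e(\theta)=s\,\Delta(\pi,\theta)+\rho(\theta,\Sigma_e(\theta)),\qquad c(\theta)=\inf_eC_e(\theta). \tag{2}
$$
Optimizing over $s$ gives the formula in the introduction.

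## 3 The Three-Policy Algorithm

The algorithm locates the parameter roughly, runs a design suited to that location, and then commits. The designs are read from a table prepared offline.

Fix a closed cube $\mathcal S$ that contains the support of the prior. Choose it so that the faces of all its dyadic subcubes are $\Xi$-null, as is the case for almost every translate of a cube. For a design $e$ define the finite measure
$$
\mathsf C_e(d\theta)=C_e(\theta)\,d\theta+\tfrac12\operatorname{tr}\big(\Sigma_e(\theta)\,\Xi(d\theta)\big)\quad\text{on }\mathcal S.
$$
The *table of level $k$* assigns to each dyadic subcube $Q$ of level $k$ a design $e_Q$ with $\mathsf C_{e_Q}(Q)\le\inf_e\mathsf C_e(Q)+2^{-k}\operatorname{vol}(Q)$. It does not involve $T$ or $p_0$.

Let $\pi^e_\theta$ be a policy in $\Pi^*(\theta)$ that minimizes $\operatorname{tr}(\nabla^2J(\cdot,\theta)\Sigma_e(\theta))$, chosen measurably in $\theta$. When the optimal policy is unique, this is the output of an ordinary planner.

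> **Inputs:** horizon $T$, table of level $k$.
>
> 1. Run $\pi_0$ for $\lceil T^{1/4}\rceil$ steps. Project the maximum likelihood estimate onto $\mathcal S$, and let $Q$ be the cube that contains it.
> 2. Read $e=(\pi,s)=e_Q$ from the table. Run $\pi$ for $\lceil s\sqrt T\rceil$ steps, and let $\widehat\theta$ be the maximum likelihood estimate from these steps.
> 3. Draw $\widetilde\theta\sim N(\widehat\theta,\;k^{-2}T^{-1/2}\,\mathrm{Id})$. Run $\pi^e_{\widetilde\theta}$ until time $T$.
>
> **Figure 1:** The three-policy algorithm $\mathcal C_{T,k}$.

Likelihoods are maximized over a fixed closed ball $\mathcal B$ that contains the $3$-neighbourhood of $\mathcal S$. This is a concave maximization. Step 3 resembles posterior sampling with a reduced variance. The noise serves only to keep $\widetilde\theta$ away from small exceptional sets of parameters.

## 4 Results for Diffuse Priors

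The first theorem holds for all controllers, however often they update and however much they compute.

**Theorem 1.** *Assume A1 and A2. For every integrable $f\ge0$ with bounded support and every sequence of controllers $\mathcal C_T$,*
$$
\liminf_{T\to\infty}\frac1{\sqrt T}\int R_T(\mathcal C_T,\theta)f(\theta)\,d\theta\ \ge\ \int c(\theta)f(\theta)\,d\theta .
$$

The second theorem, our main result, says that three policies attain this bound.

**Theorem 2.** *Assume A1–A3. Then*
$$
\lim_{T\to\infty}\frac{R_T^*}{\sqrt T}=\mathbb E\,c(\theta_*)<\infty .
$$
*Moreover, there is a sequence $k_T\to\infty$ such that, for every bounded prior density supported in $\mathcal S$,*
$$
R_T(\mathcal C_{T,k_T})-R_T^*=o(\sqrt T).
$$

In particular, knowing the prior beyond a bound on its support is worth only $o(\sqrt T)$. The function $c$ also has a meaning without a prior.

**Corollary 3.** *Assume A1 and A2. Every sequence of controllers satisfies $\limsup_T R_T(\mathcal C_T,\theta)/\sqrt T\ge c(\theta)$ for almost every $\theta$.*

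The proofs are in Appendix B. The results have several limits. They give no rate for the $o(\sqrt T)$ term, and the offline table may be exponentially large in $d$. When $\mathbb E\,c(\theta_*)=0$, they do not identify the order of $R^*_T$. Finally, A1 makes every policy uniformly ergodic, so it excludes linear dynamics without saturation.

## 5 The Size of the Constant

Mixing times affect the remainder terms in our proofs, but the constant can be bounded without them. Let $\pi_\theta\in\Pi^*(\theta)$ be any Borel choice of optimal policies, and put
$$
\sigma(\theta)^2=\int\operatorname{Var}\big(h_\theta(y)\mid x,a\big)\,d\mu_\theta^{\pi_\theta}.
$$
By the optimality equation, the $T$-step loss of $\pi_\theta$ has variance $(\sigma(\theta)^2+o(1))T$.

**Proposition 4.** *Assume A1 and A2. For almost every $\theta$,*
$$
c(\theta)\le\sigma(\theta)\operatorname{rank}H(\pi_\theta,\theta)\le d\,\sigma(\theta).
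$$
*If $\mathcal A$ is finite, then $c=0$ almost everywhere.*

So each unknown parameter costs at most one standard deviation of the total loss of the informed controller. For system (1) with $B$-Lipschitz value functions, the Gaussian Poincaré inequality gives $\sigma\le B$, and hence $R^*_T\le(Bd+o(1))\sqrt T$. With finitely many actions, $R^*_T=o(\sqrt T)$ on any state space and without a margin condition.

## 6 Illustration

We evaluate $c$ in two examples.

### 6.1 A Linearly Parameterized System with a Calibration Action

Let $d\ge2$, and let $\mathcal A$ consist of the unit sphere and the point $0$. The state is $(x^0,x')\in\mathbb R\times\mathbb R^d$ and the loss is $x^0$. The next state is Gaussian with identity covariance and mean $(\theta^\top a,\ \beta\theta\,\mathbf 1\{a=0\})$. The action $0$ earns nothing but measures $\theta$. We claim that for $\theta\ne0$,
$$
c(\theta)=\min\{\,d-1,\ \sqrt{2(d-1)}/\beta\,\}.
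$$

Here $J(\theta)=-\|\theta\|$ and $H=P/\|\theta\|$, where $P$ projects orthogonally to $\theta$. An action at angle $\varphi$ from the optimum has gap $\|\theta\|(1-\cos\varphi)$ and $\operatorname{tr}(PM)=\sin^2\varphi\le2(1-\cos\varphi)$. The action $0$ has gap $\|\theta\|$ and $\operatorname{tr}(PM)=\beta^2(d-1)$. Hence every policy satisfies
$$
\operatorname{tr}(P\mathcal I)\le\max\{2,\beta^2(d-1)\}\,\Delta/\|\theta\|.
$$
The lower bound on $c$ follows from $\operatorname{tr}(P\mathcal I)\operatorname{tr}(P\mathcal I^{-1})\ge(d-1)^2$. Playing uniformly at angle $\varphi\to0$ approaches the first value in the minimum, and playing $0$ attains the second.

If the action $0$ is removed, this is the linear bandit on the sphere, and $R_T^*=(d-1+o(1))\sqrt T$ for every prior satisfying A3. Now keep the action, and take a prior supported away from the origin. The action $0$ is not optimal for any parameter in the support, so posterior sampling never uses it, whatever its resampling schedule. The same is true of optimism over the support. By Theorem 1 their regret is at least $(d-1-o(1))\sqrt T$, which exceeds $R^*_T$ by an arbitrarily large factor when $\beta$ is large. This weakness is of the kind pointed out by Lattimore and Szepesvári (2017).

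### 6.2 A Two-State System with Continuous Effort

Let $\mathcal X=\{0,1\}$ and $\mathcal A=[0,1]$, and let $\ell$ be smooth in $a$. The next state is $1$ with log-odds $\theta_{x,1}+\theta_{x,2}a$. Write $q(x,a)$ for its variance. Suppose that at $\theta$ each state has a unique optimal action $a_x$, which is interior and has $\lambda_x=\partial_a^2\delta_\theta(x,a_x)>0$. Let $\nu$ be the optimal stationary law and $D=h_\theta(1)-h_\theta(0)$. Then
$$
c(\theta)=\sum_{x}\sqrt{2H_xm_x},\qquad H_x=\frac{\nu(x)q(x,a_x)^2D^2}{\lambda_x},\qquad m_x=\inf_{a\ne a_x}\frac{\delta_\theta(x,a)}{q(x,a)(a-a_x)^2}.
$$

To see this, let $v_x$ be the direction that adds $a-a_x$ to the log-odds at $x$, and let $U=(v_0,v_1)$. Perturb the parameter by $\sum_x t_xv_x$ and the actions by $u_x$. To second order, the average loss changes by
$$
\sum_x\nu(x)\big(\tfrac12\lambda_xu_x^2+q(x,a_x)D\,t_xu_x\big).
$$
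Minimizing over $u$ gives $U^\top HU=\operatorname{diag}(H_0,H_1)$.

Always $\mathcal I^{-1}\succeq U(U^\top\mathcal IU)^{-1}U^\top$. Equality is approached at no cost by adding time under the optimal policy, whose information matrix has kernel $\operatorname{span}(v_0,v_1)$. The matrix $sU^\top\mathcal IU$ is diagonal, and the least cost of obtaining entries $i_0,i_1$ is $\sum_xm_xi_x$. Minimizing $\sum_x(m_xi_x+H_x/(2i_x))$ gives the formula. The infimum defining $m_x$ runs over all actions, so the best experiment need not be a small perturbation of the optimal policy.

## Appendix A Auxiliary Lemmas

Parameters range over a closed ball $\mathcal B$, which may be taken as large as needed. Let $W=e^{Lw}$, with $L$ so large that on $\mathcal B$:

- $1/W(y)\le p(y\mid x,a,\theta)\le W(y)$;
- the $\theta$-derivatives of $p$ up to order four, and $\|\psi\|^2$, are at most $W(y)$;
- $|\ell(x,a)|\le W(x)$.

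All powers of $W$ are $\gamma$-integrable. The matrix $M$ is the conditional covariance of $\psi$, and it is uniformly bounded and Lipschitz in $\theta$. Put $\alpha=\int W^{-1}d\gamma$.

We write $P^\pi_\theta$ for the state transition kernel, $\nu^\pi_\theta$ for its invariant density, and $u^\pi(x)=\int u(x,a)\pi(da\mid x)$. The letter $C$ denotes constants that do not depend on $T$.

We identify policies that agree $\gamma$-almost everywhere and give $\Pi$ the Young topology. In it, $\pi_j\to\pi$ if $\int u^{\pi_j}d\gamma\to\int u^\pi d\gamma$ for all Borel $u$ that are continuous in $a$ and have $\sup_a|u|$ integrable. This space is compact and metrizable (Valadier, 1990). By martingale convergence, representatives can be chosen jointly Borel in $(\pi,x)$.

**Lemma 5.** *The following hold, with constants uniform in $\pi$ and in $\theta,\theta'\in\mathcal B$.*

1. *The invariant density exists and lies between $1/W$ and $W$. From any initial state, the state density after $n\ge1$ steps is within $2(1-\alpha)^{n-1}W$ of it.*
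2. *$J(\pi,\cdot)$ has bounded derivatives up to order three, and $|\nu^\pi_\theta-\nu^\pi_{\theta'}|\le C\|\theta-\theta'\|W$.*
3. *If $|u|\le CW$ and $u$ is continuous in $a$, then $\int u\,d\mu^\pi_\theta$ is continuous in $\pi$. The maps $J,\nabla J,\nabla^2J,\mathcal I$ are jointly continuous in $(\pi,\theta)$.*
4. *The optimality equation has a solution with $|h_\theta|\le CW$. Further, $\Delta(\pi,\theta)=\int\delta_\theta\,d\mu^\pi_\theta$, and every controller satisfies*
$$
R_T(\mathcal C,\theta)=\mathbb E_\theta\sum_{t=1}^T\delta_\theta(x_t,a_t)+O(1). \tag{3}
$$
5. *For fixed $\theta$, the set of pairs $(s\Delta(\pi,\theta),s\mathcal I(\pi,\theta))$ with $s>0$ and $\pi\in\Pi$ is closed under addition.*

*Proof.* Subtract the measure $W^{-1}\gamma$ from each row of $P=P^\pi_\theta$. This leaves a nonnegative kernel $\bar P$ of mass $1-\alpha$. So every signed measure $\zeta$ of total mass zero satisfies
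$$
\|\zeta P\|_1\le(1-\alpha)\|\zeta\|_1,\qquad|(\zeta P)(y)|\le\|\zeta\|_1W(y). \tag{4}
$$
This gives part 1, with $\nu^\pi_\theta=W^{-1}(\mathrm{Id}-\bar P)^{-1}$.

The operator $\bar P$ on $L^1(\gamma)$ has three bounded derivatives in $\theta$, and $\|(\mathrm{Id}-\bar P)^{-1}\|\le1/\alpha$. Hence $\nu^\pi_\theta$ has three bounded derivatives in $L^1(\gamma)$. Part 2 follows from $J(\pi,\theta)=\int\nu^\pi_\theta\,(P\ell^\pi)\,d\gamma$ and $\nu^\pi_\theta=\nu^\pi_\theta P$.

For part 3, let $\pi_j\to\pi$ and start the chains from $\gamma$. By induction on $n$, the $n$-step densities converge pointwise, and so in $L^1$ by domination. By part 1 the invariant densities converge pointwise too, which gives the first claim. The second follows from part 2 and the Arzelà–Ascoli theorem.

For part 4, the map $u\mapsto\min_a\{\ell(\cdot,a)+\int u\,(p-W^{-1})\,d\gamma\}$ is a sup-norm contraction on the Borel functions at bounded distance from $\min_a\ell$. Its fixed point $h_\theta$ solves the optimality equation with the constant $\int h_\theta W^{-1}d\gamma$. Integrating the equation against $\mu^\pi_\theta$ shows that $J(\pi,\theta)$ exceeds this constant by the mean gap. The mean gap is zero for a measurable minimizing action, so the constant is $J(\theta)$. Summing the equation along a trajectory gives (3).

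For part 5, a mixture of two invariant state-action laws is the invariant law of its own conditional action distribution. ∎

By part 3, the infimum in (2) may be restricted to a countable dense set of designs. The measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19) says that minimizing a continuous function over a measurable compact-valued correspondence yields a measurable value and a measurable minimizer. Applied twice, it provides $\pi^e_\theta$ and shows that $\rho$ and $c$ are Borel. Each $C_e$ is locally integrable, and hence so is $c$.

We will also use the following consequence of Lusin's theorem and the Lebesgue density theorem. Let $\Gamma$ be a Borel map from the regular points to a separable metric space. Then almost every $\theta_0$ has this property:
$$
\text{for every }z\text{ there are }z_\varepsilon\to z\text{ such that }\Gamma(\theta_0+\varepsilon z_\varepsilon)\to\Gamma(\theta_0)\text{ as }\varepsilon\to0. \tag{5}
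$$

Write $X\lesssim Y$ for $X\le(1+o(1))Y+O(1/T)$, where the error terms are deterministic and uniform. For matrices we use the semidefinite order, and scalar error terms multiply the identity.

**Lemma 6.** *Let $\nu,\nu'\ge1/W$ be densities with $|\nu-\nu'|\le CT^{-1/4}W+r$, where $r\ge0$ and $\int rW\,d\gamma\le1/T$. Then $\int u\nu\,d\gamma\lesssim\int u\nu'\,d\gamma$ whenever $0\le u\le CW$. In particular, if $\|\theta-\theta'\|\le CT^{-1/4}$, then $M(x,a,\theta)\lesssim M(x,a,\theta')$ and $\mathcal I(\pi,\theta)\lesssim\mathcal I(\pi,\theta')$.*

*Proof.* Where $W\le T^{1/10}$ we have $T^{-1/4}W\le T^{-1/20}\nu'$. The integral of $W^2$ over the remaining set is at most $T^{-1}\int W^{12}d\gamma$. This proves the first claim.

For a unit vector $v$, we have $v^\top Mv=\min_m\int(v^\top\psi-m)^2p\,d\gamma$, and the minimizer is bounded. So the first claim gives the comparison for $M$. Combined with Lemma 5(2), it gives the one for $\mathcal I$. ∎

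The next lemma replaces an adaptive controller by one stationary policy. The losses and information matrices that matter later have size $T^{-1/2}$ per step, so it is essential that the leading errors are multiplicative.

**Lemma 7.** *Fix $\theta_0$ in the interior of $\mathcal B$ and $K>0$, and let $\mathcal N_T=\theta_0+T^{-1/4}[-K,K]^d$. For every controller there is an $\mathcal F_T$-measurable stationary policy $\widehat\pi$ such that, uniformly over controllers and $\theta\in\mathcal N_T$,*
$$
T\,\mathbb E_\theta\Delta(\widehat\pi,\theta)\le(1+o(1))\,\mathbb E_\theta\sum_{t=1}^T\delta_\theta(x_t,a_t)+O(1), \tag{6}
$$
*and, with $\mathbb P_\theta$-probability $1-o(1)$,*
$$
\sum_{t<T}M(x_t,a_t,\theta')\preceq(1+o(1))\,T\,\mathcal I(\widehat\pi,\theta_0)+O(T^{1/4})\quad\text{for all }\theta'\in\mathcal N_T. \tag{7}
$$

*Proof.* Put $N=T-1$ and $p_t(y)=p(y\mid x_{t-1},a_{t-1},\theta_0)$. Sums below run over $2\le t\le T$. Define
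$$
\widehat\nu(y)=\frac1N\sum_tp_t(y),\qquad
\widehat\pi(da\mid y)=\frac{\sum_tp_t(y)\,\kappa_t(da\mid\mathcal F_{t-1},y)}{\sum_tp_t(y)} .
$$
For every function $u(x,a)$ with $|u|\le CW$, these definitions give
$$
\int u^{\widehat\pi}\,\widehat\nu\,d\gamma=\frac1N\sum_t\mathbb E_{\theta_0}[u(x_t,a_t)\mid\mathcal F_{t-1}]. \tag{8}
$$

We first show that $\widehat\nu$ is nearly invariant for $P=P^{\widehat\pi}_{\theta_0}$. By (8),
$$
(\widehat\nu P)(y)=\frac1N\sum_t\mathbb E_{\theta_0}[p_{t+1}(y)\mid\mathcal F_{t-1}].
$$
Replacing $\mathbb E_{\theta_0}$ by $\mathbb E_\theta$ changes this by at most $CT^{-1/4}W(y)$. Also $N^{-1}\sum_tp_{t+1}$ is within $W/N$ of $\widehat\nu$. What remains is
$$
m(y)=\frac1N\sum_t\big(p_{t+1}(y)-\mathbb E_\theta[p_{t+1}(y)\mid\mathcal F_{t-1}]\big),
$$
an average of martingale differences bounded by $W(y)$. Let $r=W\,\mathbf 1\{|m|>T^{-1/4}W\}$. Azuma's inequality gives $\mathbb E_\theta r(y)\le2W(y)e^{-N/(2\sqrt T)}$. By Fubini's theorem and Markov's inequality, the event $\mathcal E=\{\int rW\,d\gamma\le1/T\}$ has probability $1-o(1/T)$.

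Thus $|\widehat\nu P-\widehat\nu|\le CT^{-1/4}W+r$. The difference $\zeta=\nu^{\widehat\pi}_{\theta_0}-\widehat\nu$ satisfies $\zeta=\zeta P+(\widehat\nu P-\widehat\nu)$. On $\mathcal E$, (4) gives first $\|\zeta\|_1\le CT^{-1/4}$ and then $|\zeta|\le CT^{-1/4}W+r$.

So on $\mathcal E$, Lemma 6 applies to any two of $\widehat\nu$, $\nu^{\widehat\pi}_{\theta_0}$ and $\nu^{\widehat\pi}_\theta$. It also applies to the conditional densities of $x_t$ under $\theta$ and $\theta_0$. Using (8), on $\mathcal E$ we obtain
$$
\Delta(\widehat\pi,\theta)\lesssim\frac1N\sum_t\mathbb E_\theta[\delta_\theta(x_t,a_t)\mid\mathcal F_{t-1}],\qquad
\frac1N\sum_t\mathbb E_\theta[M(x_t,a_t,\theta_0)\mid\mathcal F_{t-1}]\lesssim\mathcal I(\widehat\pi,\theta_0).
$$
Since $\Delta$ is bounded, the first inequality gives (6).

For a unit vector $v$, let $X_t=v^\top M(x_t,a_t,\theta_0)v\in[0,C]$. For $\lambda>0$, the variable
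$$
\exp\Big\{\lambda\sum_tX_t-\frac{e^{\lambda C}-1}{C}\sum_t\mathbb E_\theta[X_t\mid\mathcal F_{t-1}]\Big\}
$$
has mean at most one. Take $\lambda=T^{-1/8}$. Then, except with probability $\exp(-T^{1/8})$,
$$
\sum_tX_t\le(1+o(1))\sum_t\mathbb E_\theta[X_t\mid\mathcal F_{t-1}]+T^{1/4}.
$$
A union bound over a $1/T$-net of unit vectors proves (7) for $\theta'=\theta_0$. Lemma 6 extends it to all of $\mathcal N_T$. ∎

**Lemma 8.** *Let $\theta_0$ be regular, $\varepsilon_j\to0$ and $\pi_j\in\Pi$. Put $F_j(z)=\varepsilon_j^{-2}\Delta(\pi_j,\theta_0+\varepsilon_jz)$. Suppose that $F_j(z_j)$ is bounded for some bounded sequence $z_j$. Then, along a subsequence:*

- *$\pi_j$ converges to some $\pi\in\Pi^*(\theta_0)$;*
- *$F_j$ converges locally uniformly to a nonnegative quadratic $q$ with Hessian $H(\pi,\theta_0)$;*
- *$\varepsilon_j^{-1}\nabla\Delta(\pi_j,\theta_0)\to\nabla q(0)$.*

*Proof.* By Lemma 5(2) and regularity, $F_j-q_j\to0$ locally uniformly, where
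$$
q_j(z)=\varepsilon_j^{-2}\Delta(\pi_j,\theta_0)+\varepsilon_j^{-1}\nabla\Delta(\pi_j,\theta_0)^\top z+\tfrac12z^\top H(\pi_j,\theta_0)z .
$$
The Hessians of the $q_j$ and the values $q_j(z_j)$ are bounded, and $q_j\ge-o(1)$ on the unit ball around $z_j$. Hence $\nabla q_j(z_j)$ is bounded, and so are all the coefficients. In particular $\Delta(\pi_j,\theta_0)\to0$. Pass to a subsequence along which the coefficients and the policies converge, and use Lemma 5(3). ∎

**Lemma 9.** *Run a fixed informative policy $\pi$ for $n$ steps, and let $\widehat\theta$ maximize the likelihood over $\mathcal B$. Uniformly over the initial state and $\theta\in\mathcal S$, the vector $\sqrt n(\widehat\theta-\theta)$ has bounded moments of every order and converges in law to $N(0,\mathcal I(\pi,\theta)^{-1})$.*

*Proof.* The negative Hessian of the log-likelihood is $V(\theta')=\sum_tM(x_t,a_t,\theta')$. Transition densities are at least $1/W$, so each summand after the first has conditional mean at least $2\lambda\,\mathrm{Id}$, for some $\lambda>0$. Apply Azuma's inequality on a finite net of parameters and directions. It gives $V\succeq\lambda n\,\mathrm{Id}$ throughout $\mathcal B$, except with probability $Ce^{-n/C}$.

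On that event $\|\widehat\theta-\theta\|\le2\|U_n\|/(\lambda n)$, where $U_n$ is the score at $\theta$. The score is a martingale whose increments have bounded moments of every order. Burkholder's inequality now gives the moment bounds.

The predictable variation of the score is $V(\theta)$, and $V(\theta)/n\to\mathcal I(\pi,\theta)$ in $L^2$ by Lemma 5(1). The martingale central limit theorem and an expansion of the likelihood equation give the limit law. The argument applies along any convergent sequence of parameters and any sequence of initial states, which gives uniformity. ∎

**Lemma 10.** *Let $\pi_\theta\in\Pi^*(\theta)$ be Borel in $\theta$, and put $\mathsf H(d\theta)=H(\pi_\theta,\theta)\,d\theta+\Xi(d\theta)$. For every $v$ and every continuous $\varphi$ supported in the $1$-neighbourhood of $\mathcal S$,*
$$
\lim_{\varepsilon\to0}\varepsilon^{-2}\int\varphi(\theta)\,\Delta(\pi_{\theta+\varepsilon v},\theta)\,d\theta=\tfrac12\int\varphi(\theta)\,v^\top\mathsf H(d\theta)\,v .
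$$
*Also $\int_{\mathcal S}\Delta(\pi_{\theta+u},\theta)\,d\theta\le C\|u\|^2$ for all $u$.*

*Proof.* Let $\|u\|\le1$, $y=\theta+u$ and $G(y)=\nabla^2J(\pi_y,y)$. For almost every $\theta$, the function $J$ is differentiable at $y$, and then $\nabla J(\pi_y,y)=\nabla J(y)$. Therefore
$$
\Delta(\pi_y,\theta)=\big[J(y)-u^\top\nabla J(y)-J(\theta)\big]+\tfrac12u^\top G(y)u+O(\|u\|^3).
$$
For smooth $J$ the bracket equals $-\int_0^1\tau\,u^\top\nabla^2J(\theta+\tau u)u\,d\tau$. Mollifying $J$ and passing to the limit, we find that $\int\varphi(\theta)\Delta(\pi_{\theta+u},\theta)\,d\theta$ equals
$$
-\int_0^1\tau\int\varphi(y-\tau u)\,u^\top D^2J(dy)\,u\;d\tau+\tfrac12\int\varphi(y-u)\,u^\top G(y)u\,dy+O(\|u\|^3).
$$
The limit follows because $\varphi$ is uniformly continuous and $\mathsf H=G\,dy-D^2J$. Taking $\varphi\ge\mathbf 1_{\mathcal S}$ gives the bound for $\|u\|\le1$. For larger $u$ it holds because $\Delta$ is bounded. ∎

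## Appendix B Proofs

**Proof of Theorem 1.** Let $\varepsilon=T^{-1/4}$ and $r_T(\theta)=T^{-1/2}\mathbb E_\theta\sum_{t\le T}\delta_\theta(x_t,a_t)\ge0$. By (3) it suffices to bound $\int fr_T$ from below.

*Localizing the prior.* Fix a large $K$. Let $z$ have density $\chi(z)\propto\prod_i(1-z_i^2/K^2)^4$ on $[-K,K]^d$. By translation invariance,
$$
\int fr_T\,d\theta=\int\mathbb E\big[(fr_T)(\theta_0+\varepsilon z)\big]\,d\theta_0 .
$$
Fix a regular Lebesgue point $\theta_0$ of $f$ with $f(\theta_0)>0$. We may assume that (5) holds at $\theta_0$ for $\Gamma(\theta)=(c(\theta),\rho(\theta,\cdot))$, where the second component has the topology of locally uniform convergence.

Put $\omega_T(z)=\min\{1,f(\theta_0+\varepsilon z)/f(\theta_0)\}$, so that $\mathbb E\omega_T\to1$. We will show that
$$
\liminf_T\mathbb E\big[\omega_T(z)\,r_T(\theta_0+\varepsilon z)\big]\ge(1-C_0/K)\,(c(\theta_0)-C_0/K)_+ , \tag{9}
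$$
with $C_0$ independent of $K$ and $\theta_0$. Fatou's lemma, followed by $K\to\infty$, then proves the theorem.

Run the controller with $\theta=\theta_0+\varepsilon z$, and take $\widehat\pi$ from Lemma 7. Define
$$
F_T(z)=\sqrt T\,\Delta(\widehat\pi,\theta_0+\varepsilon z),\qquad Y_T=\mathbb E[\omega_T(z)F_T(z)\mid\mathcal F_T]\ge0 .
$$
By (6), the left side of (9) is at least $\liminf_T\mathbb EY_T$.

*Bounding the posterior covariance.* Let $\varrho$, $m_T$ and $\Sigma_T$ be the density, mean and covariance of $z$ given $\mathcal F_T$. The density vanishes to fourth order on the boundary of the cube. Integration by parts gives
$$
\int(z-m_T)(\nabla\log\varrho)^\top\varrho=-\mathrm{Id},\qquad
\int(\nabla\log\varrho)(\nabla\log\varrho)^\top\varrho=-\int(\nabla^2\log\varrho)\,\varrho .
$$
By the Cauchy–Schwarz inequality,
$$
\Sigma_T^{-1}\preceq\mathbb E\Big[-\nabla^2\log\chi(z)+T^{-1/2}\sum_{t<T}M(x_t,a_t,\theta_0+\varepsilon z)\ \Big|\ \mathcal F_T\Big].
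$$
The matrix $-\nabla^2\log\chi$ is positive semidefinite, and its trace has prior mean at most $C_0/K^2$. Now use Markov's inequality, (7) and $\mathbb E\omega_T\to1$. For a deterministic sequence $\eta_T\to0$, the event $\mathcal G_T\in\mathcal F_T$ on which
$$
\Sigma_T^{-1}\preceq(1+\eta_T)\sqrt T\,\mathcal I(\widehat\pi,\theta_0)+\tfrac2K\,\mathrm{Id}
\quad\text{and}\quad\mathbb E[\omega_T\mid\mathcal F_T]\ge1-\eta_T \tag{10}
$$
has probability at least $1-C_0/K-o(1)$. To prove (9), it is enough to show that $\liminf Y_T\ge c(\theta_0)-C_0/K$ along every sequence of histories chosen from the events $\mathcal G_T$.

*Splitting the loss.* Take such a sequence, and a subsequence along which $Y_T$ has a finite limit. By (10), the minimum of $F_T$ over the cube is bounded, so Lemma 8 applies. Along a further subsequence, $F_T\to q$ locally uniformly, $m_T\to m$ and $\Sigma_T\to\Sigma$. The Hessian of $q$ is $H(\pi,\theta_0)$ for some optimal $\pi$. Hence
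$$
\lim Y_T=q(m)+\tfrac12\operatorname{tr}\big(H(\pi,\theta_0)\Sigma\big)\ge q(m)+\rho(\theta_0,\Sigma). \tag{11}
$$
The second term is the cost of the remaining uncertainty. We next show that the first term pays for the information collected.

*Comparing with a design at the posterior mean.* By (5), there are $z_T\to m$ such that $\theta_T=\theta_0+\varepsilon z_T$ satisfies $\Gamma(\theta_T)\to\Gamma(\theta_0)$. Choose $\lambda_0>0$ with $\mathcal I(\pi_0,\cdot)\succeq\lambda_0\mathrm{Id}$ on $\mathcal B$. By (10) and Lemma 6, for some $s_T=(1+o(1))\sqrt T$ and all large $T$,
$$
\Sigma_T^{-1}\preceq s_T\,\mathcal I(\widehat\pi,\theta_T)+\frac3{K\lambda_0}\,\mathcal I(\pi_0,\theta_T).
$$
By Lemma 5(5), the right side is the information matrix of one design at $\theta_T$. Since $\rho$ is monotone in its second argument, (2) gives
$$
c(\theta_T)\le(1+o(1))F_T(z_T)+C_0/K+\rho(\theta_T,\Sigma_T).
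$$
In the limit, $c(\theta_0)\le q(m)+C_0/K+\rho(\theta_0,\Sigma)$. Together with (11), this proves (9). ∎

**Proof of Theorem 2.** Fix $k$ and put $\varepsilon=T^{-1/4}$. We first bound the regret integrated over $\mathcal S$.

By Lemma 5(1), running $\pi$ for $n$ steps from $x$ has regret at most $n\Delta(\pi,\theta)+CW(x)$. The expectation of $W(x_t)$ at the start of each phase is bounded. Let $A_Q$ be the event that step 1 selects $Q$, and write $e_Q=(\pi_Q,s_Q)$. Uniformly on $\mathcal S$,
$$
\frac{R_T(\mathcal C_{T,k},\theta)}{\sqrt T}\le\sum_Q\mathbb E_\theta\Big[\mathbf 1_{A_Q}\Big(s_Q\Delta(\pi_Q,\theta)+\varepsilon^{-2}\Delta\big(\pi^{e_Q}_{\widetilde\theta},\theta\big)\Big)\Big]+o(1). \tag{12}
$$

*Bounding one cube.* Fix $Q$ and write $e=e_Q$. Let $\varphi\ge\mathbf 1_{\overline Q}$ be continuous and supported in the $1$-neighbourhood of $\mathcal S$. By Lemma 9, $\mathbb P_\theta(A_Q)\le\varphi(\theta)+o(1)$ uniformly on $\mathcal S$.

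Condition on a first phase that selects $Q$, and let $v=(\widetilde\theta-\theta)/\varepsilon$. Its density is the law of $(\widehat\theta-\theta)/\varepsilon$ convolved with $N(0,k^{-2}\mathrm{Id})$. By the moment bounds of Lemma 9, this density is at most $C(1+\|v\|)^{-d-3}$. By the limit law, at each $v$ it converges to the density $n_\theta(v)$ of $N(0,\Sigma_e(\theta)+k^{-2}\mathrm{Id})$. Both statements are uniform in $\theta$ and in the first phase.

Integrate the last term of (12) first over $\theta$ and then over $v$. By the bound in Lemma 10, the inner integral is at most $C\|v\|^2(1+\|v\|)^{-d-3}$, which is integrable in $v$. Apply the limit in Lemma 10 to the continuous function $\theta\mapsto\varphi(\theta)n_\theta(v)$. It shows that the limit superior of the inner integral is at most
$$
\tfrac12\int\varphi(\theta)\,n_\theta(v)\,v^\top\mathsf H_e(d\theta)\,v ,
$$
where $\mathsf H_e$ is the measure of Lemma 10 for the selection $\pi^e_\theta$.

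Now integrate over $v$ using the reverse Fatou lemma, add the exploration term, and let $\varphi$ decrease to $\mathbf 1_{\overline Q}$. The faces of $Q$ are null, and $\pi^e_\theta$ attains $\rho(\theta,\Sigma_e(\theta))$. So $Q$ contributes at most $\mathsf C_e(Q)+\frac12k^{-2}\operatorname{tr}\mathsf H_e(Q)$.

The Hessians $\nabla^2J(\pi,\cdot)$ are uniformly bounded, so all the measures $\operatorname{tr}\mathsf H_e$ are dominated on $\mathcal S$ by one finite measure. Hence, with $C_1$ independent of $k$,
$$
\limsup_T\frac1{\sqrt T}\int_{\mathcal S}R_T(\mathcal C_{T,k},\theta)\,d\theta\le\sum_Q\mathsf C_{e_Q}(Q)+\frac{C_1}{k^2}. \tag{13}
$$

*Removing the singular part.* Let $\eta>0$. Take $e_1=(\pi_0,s)$ with $s$ so large that the singular part of $\mathsf C_{e_1}$ has mass at most $\eta$. By dominated convergence, there are designs $e_2,\dots,e_N$ with
$$
\int_{\mathcal S}\min_{j\le N}C_{e_j}\le\int_{\mathcal S}c+\eta .
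$$
Partition $\mathcal S$ into Borel sets $S_1,\dots,S_N$ as follows. Put a Lebesgue-null set that carries $\Xi$ into $S_1$, and assign every other point to an index that minimizes $C_{e_j}$. Then $\sum_j\mathsf C_{e_j}(S_j)\le\int_{\mathcal S}c+2\eta$.

As $k\to\infty$, this partition can be approximated, in the finite measure $\sum_j\mathsf C_{e_j}$, by partitions into unions of level-$k$ cubes. The table is nearly optimal on each cube and $\eta$ is arbitrary, so
$$
\limsup_k\sum_Q\mathsf C_{e_Q}(Q)\le\int_{\mathcal S}c .
$$
By (13), if $k_T\to\infty$ slowly enough, then $\mathcal C_T=\mathcal C_{T,k_T}$ satisfies
$$
\limsup_T\frac1{\sqrt T}\int_{\mathcal S}R_T(\mathcal C_T,\theta)\,d\theta\le\int_{\mathcal S}c . \tag{14}
$$

*Passing to any prior.* Let $p_0\le\bar p\,\mathbf 1_{\mathcal S}$. Apply Theorem 1 with $f=\bar p\,\mathbf 1_{\mathcal S}-p_0$, and subtract the result from $\bar p$ times (14). This gives $\limsup R_T(\mathcal C_T)/\sqrt T\le\int cp_0$. Theorem 1 with $f=p_0$, applied to controllers within $1$ of the infimum, gives $\liminf R_T^*/\sqrt T\ge\int cp_0$. Since $R_T^*\le R_T(\mathcal C_T)$, both claims follow. ∎

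**Proof of Corollary 3.** If the claim fails, there are $\eta>0$, $T_0$ and a bounded set $E$ of positive measure such that $R_T(\mathcal C_T,\theta)\le(c(\theta)-\eta)\sqrt T$ for all $\theta\in E$ and $T\ge T_0$. This contradicts Theorem 1 with $f=\mathbf 1_E$. ∎

**Proof of Proposition 4.** Fix a regular $\theta$ at which (5) holds for $\Gamma(\theta)=\pi_\theta$. Write $H=H(\pi_\theta,\theta)$, $r=\operatorname{rank}H$ and $g_\pi=\nabla J(\pi,\theta)$.

*Bounding the gradient by the information.* With $P=P^\pi_\theta$, the function
$$
h^\pi=h_\theta+\sum_{n\ge0}\big(P^n\delta_\theta^\pi-\Delta(\pi,\theta)\big)
$$
solves $h^\pi+J(\pi,\theta)=\ell^\pi+Ph^\pi$. Integrate this equation against $\nu^\pi_{\theta'}$ and differentiate at $\theta'=\theta$. This gives
$$
g_\pi=\int\operatorname{Cov}\big(h^\pi(y),\psi(x,a,y)\mid x,a\big)\,d\mu^\pi_\theta. \tag{15}
$$
As $\pi\to\pi_\theta$, we have $\Delta(\pi,\theta)\to0$, so $\delta_\theta^\pi\to0$ in $\gamma$-measure. By domination and Lemma 5(1), $\int(h^\pi-h_\theta)^2W\,d\gamma\to0$. The Cauchy–Schwarz inequality and Lemma 5(3) then give $g_\pi g_\pi^\top\preceq(\sigma(\theta)^2+o(1))\,\mathcal I(\pi,\theta)$.

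If $\mathcal A$ is finite, more is true. Let $\bar\pi$ be uniform on the actions with zero gap. The part of (15) over $\{\delta_\theta=0\}$ is bounded and lies in the range of $\mathcal I(\bar\pi,\theta)$. For the rest, note that for every $\eta>0$,
$$
\mu^\pi_\theta(\delta_\theta>0)\le\frac{\Delta(\pi,\theta)}{\eta}+\int W(x)\,\mathbf 1\{0<\delta_\theta(x,a)\le\eta\text{ for some }a\}\,\gamma(dx).
$$
The last integral vanishes as $\eta\to0$, so $\mu^\pi_\theta(\delta_\theta>0)\to0$ as $\pi\to\pi_\theta$. By the Cauchy–Schwarz inequality, the outer square of the rest of (15) is at most $o(1)\,\mathcal I(\pi,\theta)$.

In both cases there is an optimal policy $\bar\pi$ such that, for all $\pi$ near $\pi_\theta$,
$$
g_\pi g_\pi^\top\preceq\beta^2\,\mathcal I(\pi,\theta)+C\,\mathcal I(\bar\pi,\theta). \tag{16}
$$
Here $\beta$ is any number above $\sigma(\theta)$, or any positive number if $\mathcal A$ is finite.

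*Constructing a design.* Choose $u_1,\dots,u_r$ with $u_i^\top Hu_i=1$ and $\sum_iHu_iu_i^\top H=H$. For each $u=\pm u_i$, property (5) gives policies $\pi_u^\varepsilon\to\pi_\theta$ that are optimal at points $\theta+\varepsilon(u+o(1))$. The limit in Lemma 8 is nonnegative and vanishes at $u$, so it equals $\frac12(z-u)^\top H(z-u)$. Hence
$$
\Delta(\pi_u^\varepsilon,\theta)=\varepsilon^2\big(\tfrac12+o(1)\big),\qquad g_{\pi_u^\varepsilon}=\nabla J(\theta)-\varepsilon Hu+o(\varepsilon).
$$
Give each of these $2r$ policies the weight $s/\varepsilon^2$. Their total cost is $rs+o(1)$. Add a large weight on $\bar\pi$, which costs nothing, and a weight $o(1)$ on $\pi_0$.

Apply (16), and use $gg^\top+g'g'^\top\succeq\frac12(g-g')(g-g')^\top$ on each pair $\pm u_i$. By Lemma 5(5), we obtain a design whose information matrix is at least $2sH/\beta^2$. Therefore $c(\theta)\le rs+r\beta^2/(4s)$. Taking $s=\beta/2$ gives $c(\theta)\le r\beta$, which proves both claims. ∎
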